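# Quasi-polynomial accuracy of one-bit quantization for low-bandwidth data on unweighted graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for quantizing bandlimited data on general graphs decay polynomially in the number $N$ of vertices. In this paper, we determine the best rate that can be guaranteed on connected unweighted graphs of bounded degree. For fixed bandwidth $r$ and a small cutoff eigenvalue $\lambda_r$ of the combinatorial Laplacian, one bit per vertex achieves root-mean-square error $\exp(-c\log^2(1/\lambda_r))$ after low-pass filtering. Here the data keep a fixed distance from $\pm1$, and a constant offset of size at most $1/N$ is permitted. Binary trees show that the rate is optimal up to the value of $c$. With $B$ bits, the optimal worst-case error is $\lambda_r^{\Theta(B+\log(1/\lambda_r))}$. The one-bit result is an existence statement.

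## 1 Introduction

Graph data are often concentrated on the first few eigenvectors of the Laplacian. Noise shaping exploits this by pushing the quantization error to high frequencies, where a low-pass filter removes it.

On the real line, this idea is very effective. Daubechies and DeVore (2003) construct one-bit $\Sigma\Delta$ schemes of arbitrary order, whose error decays faster than any power of the oversampling rate. Güntürk (2003) achieves exponential decay. Graf et al. (2019) study $\Sigma\Delta$ modulation on the circle, where they correct the data by a small constant shift. These constructions use the linear order of the samples.

Much less is known on general graphs. Krahmer et al. (2023) use iterative noise shaping with about $\log\log N$ bits per vertex. Our work is closest to that of Maly and Veselovska (2026), whose single-shot noise shaping (SSNS) works at every bit-level $B$ and has root-mean-square error $O(2^{-B}\sqrt{r/N})$ at bandwidth $r$. SSNS moves the data within the kernel of the filter until at most $r$ entries remain to be rounded. It treats the filter as an arbitrary matrix of rank $r$.

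The filter of an unweighted graph, however, comes from a matrix with integer entries. We ask what this is worth. *Does every unweighted graph of bounded degree allow one-bit noise shaping of arbitrarily high order at low bandwidth, and what is the best rate that holds on all of them?*

### 1.1 Contribution

We answer both questions for data with $\|f\|_\infty\le1-\eta$, up to a constant offset of size at most $1/N$.

- **One bit.** For small $\lambda_r$, the error $\exp(-c\log^2(1/\lambda_r))$ is attainable on every connected unweighted graph of bounded degree (Theorem 3.1). No incoherence or genericity is assumed. The bandwidth may be as large as $c\log^{1/5}(1/\lambda_r)$ in general, and as large as a small power of $1/\lambda_r$ on graphs of polynomial growth.
- **More bits.** In the same range of bandwidths, $B$ bits give error $\lambda_r^{c(B+\log(1/\lambda_r))}$ (Corollary 3.10).
- **Optimality.** Binary trees match both bounds up to the constant in the exponent (Theorem 3.11). With real edge weights, even weights arbitrarily close to one, only polynomial accuracy can be guaranteed (Proposition 3.12).

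For planar graphs of bounded degree and fixed $r$, this improves the one-bit guarantee from $N^{-1/2}$ to $N^{-c\log N}$, which is optimal for that class up to $c$.

The proof has two parts. We first approximate small data by integer vectors whose entries may be large, but are small on average for any prescribed weighting of the vertices. We then convert this property into a statement about bits. The second part builds on Lev et al. (2008), who use Ruzsa's sumset inequality to show that sufficiently many generating sets of a finite group form an additive basis. We replace their supply of generating sets by a random growth process.

**Roadmap.** Section 2 fixes the setting. Section 3 states and proves the results and compares them with earlier guarantees. Section 4 discusses limitations. Four auxiliary lemmas are proved in Appendix A.

### 1.2 Notation

We write $e_v$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator of $S\subset[N]$. The vector $g_S$ equals $g$ on $S$ and vanishes elsewhere. Absolute values and inequalities of vectors are entrywise. We say that $g$ has *integer sum* if $\langle\mathbf 1,g\rangle\in\mathbb Z$. The unit balls of $\ell_1$ and $\ell_\infty$ are $\mathbb B_1$ and $\mathbb B_\infty$, and $\mathbb B_\infty^S=\{g_S:g\in\mathbb B_\infty\}$. Constants implicit in $\lesssim$ depend only on the degree bound $d$ and the margin $\eta$.

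## 2 Preliminaries on graph data

Let $\mathcal G$ be an undirected graph on $[N]$ with edge weights $W_{uv}$. We call it *$d$-admissible* if it is connected, its weights are positive integers, and all weighted degrees are at most $d$. Connected unweighted graphs of maximum degree $d$ are examples.

The combinatorial Laplacian $L$ is the symmetric matrix with
$$\langle\theta,L\theta\rangle=\sum_{\text{edges }uv}W_{uv}(\theta_u-\theta_v)^2 .$$
On a $d$-admissible graph it has integer entries, and its rows have $\ell_1$-norm at most $2d$. Cauchy–Schwarz along a path with fewest edges gives
$$|\theta_u-\theta_v|^2\le\operatorname{dist}(u,v)\,\langle\theta,L\theta\rangle. \tag{2.1}$$

Fix orthonormal eigenvectors $x_1,\dots,x_N$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For $2\le r\le N$, the *brick-wall filter* $P=P_r$ is the orthogonal projection onto the space $\mathcal X=\operatorname{span}(x_1,\dots,x_r)$ of $r$-bandlimited data. It commutes with $L$ and fixes $\mathbf 1$. On regular graphs, it coincides with the filter of the normalized Laplacian used by Maly and Veselovska (2026). We abbreviate $\lambda=\lambda_r$.

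**Lemma 2.1.** *On a $d$-admissible graph, $N\ge\lambda^{-1/2}$, and every $h\in\mathbb R^N$ satisfies*
$$\|Ph\|_2\le2\lambda^{1/4}\|h\|_1,\qquad \|Ph\|_\infty\le4\lambda^{1/2}\|h\|_1 .$$

Estimates of this kind are standard; see Lyons and Oveis Gharan (2018). The following quantity determines which bandwidths we can treat.

**Definition 2.2.** For $\lambda<1$, the *growth radius* $t$ is the largest integer such that every ball of radius $t$ in $\mathcal G$ contains at most $\lambda^{-1/40}$ vertices.

A ball of radius $s$ contains between $\min(s+1,N)$ and $(d+1)^s$ vertices. Hence
$$\Big\lfloor\frac{\log(1/\lambda)}{40\log(d+1)}\Big\rfloor\le t\le\lambda^{-1/40}. \tag{2.2}$$
If balls of radius $s$ have $O(s^\alpha)$ vertices, as in grids, then $t$ is at least of order $\lambda^{-1/(40\alpha)}$.

## 3 Quantizing graph data

We use the $B$-bit alphabet $\mathcal A_B=\{-1,-1+\delta,\dots,1\}$ with $\delta=2/(2^B-1)$. For a fixed margin $\eta\in(0,1/2]$, the best achievable root-mean-square error is
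$$\operatorname{Err}_{B,r}(\mathcal G)=\sup_{\|f\|_\infty\le1-\eta}\ \min_{q\in\mathcal A_B^N,\ |a|\le1/N}\ \frac{\|P(f+a\mathbf 1-q)\|_2}{\sqrt N}.$$
Our upper bounds do not need $f$ to be bandlimited. Our lower bounds use only bandlimited $f$.

### 3.1 One-bit noise shaping of high order

**Theorem 3.1.** *There exist $c,\lambda_0>0$, depending only on $d$ and $\eta$, with the following property. If $\mathcal G$ is $d$-admissible, $\lambda_r\le\lambda_0$, and $2\le r\le t^{1/5}$, then*
$$\operatorname{Err}_{1,r}(\mathcal G)\le\exp\big(-c\log^2(1/\lambda_r)\big).$$

By (2.2), every fixed $r$ is allowed once $\lambda_r$ is small enough.

*Remark 3.2.* Both the offset and the margin are needed. Since $\langle\mathbf 1,q\rangle\in N+2\mathbb Z$ for $q\in\{\pm1\}^N$, some constant $f$ has $\|P(f-q)\|_2\ge N^{-1/2}$ for all $q$. The offset only repairs this parity, and our proof takes $a=0$ if $\langle\mathbf 1,f\rangle\in N+2\mathbb Z$.

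Without a margin, $f=\mathbf 1-(\mathbf 1+x_2)/(4N)$ has $\|P(f+a\mathbf 1-q)\|_2\ge1/(4N)$ for all $|a|\le1/N$ and all $q\in\{\pm1\}^N$. To see this, test against $x_2$ if $q=\mathbf 1$, and against $\mathbf 1$ otherwise.

We use three tools. The first is the preprocessing step of SSNS, which goes back at least to Beck and Fiala (1981).

**Lemma 3.3.** *Let $M$ be a matrix of rank at most $n$. For every $y$ there are $z,\rho$ with $My=M(z+\rho)$, $z_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$, and $\|\rho\|_\infty\le1$. The vector $\rho$ has at most $n$ nonzero entries and vanishes wherever $y_i\in\mathbb Z$.*

*Proof.* A vertex $y'$ of the polytope $\{y'\in\prod_i[\lfloor y_i\rfloor,\lceil y_i\rceil]:My'=My\}$ has at most $n$ non-integer entries. Take $z=\lfloor y'\rfloor$ and $\rho=y'-z$. ∎

The second is a simple version of the sampling method for zonotopes (cf. Bourgain et al., 1989).

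**Lemma 3.4.** *Let $M$ have $N$ columns and rank at most $n$, where $n\ge1$, and put $T=10n\log(3N)$. Let $Y\subset[N]$ contain each index independently with probability $p\le1/4$. With probability at least $9/10$,*
$$M\big(\tfrac p2\mathbb B_\infty\big)\subset M\big(\mathbb B_\infty^Y+T\mathbb B_1\big)\quad\text{and}\quad M\mathbb B_\infty^Y\subset M\big(4p\,\mathbb B_\infty^{Y^c}+2T\mathbb B_1\big).$$

The third is Ruzsa's sumset inequality.

**Theorem 3.5** (Ruzsa, 1997; see also Fradelizi et al., 2022, Section 2.2). *Let $A,A_1,\dots,A_n$ be nonempty compact subsets of a locally compact abelian group with Haar measure $\operatorname{vol}$, and let $\operatorname{vol}A>0$. Then*
$$\operatorname{vol}(A_1+\dots+A_n)\le\operatorname{vol}A\cdot\prod_{i=1}^n\frac{\operatorname{vol}(A+A_i)}{\operatorname{vol}A}.$$

For the rest of Sections 3.1 and 3.2, we assume the hypotheses of Theorem 3.1 and take $\lambda_0$ sufficiently small. By (2.2), this makes $t$ as large as needed. Put
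$$\ell=\log(1/\lambda),\qquad\Lambda=\lambda^{-1/40},\qquad\varepsilon=t^{-1/4},\qquad\kappa=(4d+13)\varepsilon,\qquad k=\lfloor c_0\ell\rfloor .$$
We have $\ell\lesssim t\le\Lambda$ and $N\ge\Lambda^{20}$. We choose $c_0=c_0(d)\in(0,1)$ so small that
$$(4d)^k\le\Lambda\qquad\text{and}\qquad32d^2k\le t. \tag{3.1}$$

The integrality of $L$ enters only through the next statement, which we prove in Section 3.2. One may think of $\Delta_v$ as the price of using vertex $v$ once.

**Proposition 3.6.** *Assume $N\le\lambda^{-k}$. For every $\Delta\in[0,\infty)^N$ there is $m\in\mathbb Z_{\ge0}^N$ with $\langle m,\Delta\rangle\le\kappa\|\Delta\|_1$ and the following property. For every $g\in2\varepsilon\mathbb B_\infty$ with integer sum, there is $w\in\mathbb Z^N$ such that*
$$|w|\le m,\qquad\langle\mathbf 1,g-w\rangle=0,\qquad\|P(g-w)\|_2\le\lambda^{k-1}.$$

*Proof of Theorem 3.1.* If $N>\lambda^{-k}$, apply Lemma 3.3 to $P$ and $(\mathbf 1+f)/2$. This gives error at most $2\sqrt{r/N}\le2\sqrt\Lambda\,\lambda^{k/2}$, which suffices. We therefore assume $N\le\lambda^{-k}$, so that $\log N\le\ell^2$.

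**Step 1: The reachable sets.** Let $\mathcal X_0=\mathcal X\cap\mathbf 1^\perp$. We work in the group
$$\Gamma=\{y\in\mathcal X:\langle\mathbf 1,y\rangle\in\mathbb Z\}\cong\mathbb Z\times\mathbb R^{r-1},$$
where $\operatorname{vol}$ is Lebesgue measure on each coset of $\mathcal X_0$. The set $Z=P(\mathbb B_\infty\cap\mathbf 1^\perp)$ is a symmetric convex body in $\mathcal X_0$. Define
$$\mathcal C_s=\{\tfrac iN\mathbf 1+y:\ i\in\mathbb Z,\ |i|\le sN,\ y\in sZ\},\qquad\operatorname{vol}\mathcal C_s=(2\lfloor sN\rfloor+1)s^{r-1}\operatorname{vol}Z .$$
Every point of $\mathcal C_s$ equals $Pg$ for some $g\in2s\mathbb B_\infty$ with integer sum. Conversely, $Pg\in\mathcal C_{2s}$ whenever $g\in s\mathbb B_\infty$ has integer sum.

Let $K\subset Z$ be the closed Euclidean ball of radius $\lambda^{k-2}$ about zero in $\mathcal X_0$. For $X\subset[N]$ put
$$A(X)=K+\{P\mathbf 1_S:S\subset X\},\qquad\Delta_v(X)=\log\frac{\operatorname{vol}(A(X)+\{0,Pe_v\})}{\operatorname{vol}A(X)}\in[0,\log2].$$
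Then $A(X)\subset\mathcal C_3$, and
$$\log\frac{\operatorname{vol}\mathcal C_3}{\operatorname{vol}\mathcal C_\varepsilon}\le r\log\frac7\varepsilon,\qquad\log\frac{\operatorname{vol}\mathcal C_\varepsilon}{\operatorname{vol}K}\le\log(3N)+r\log\frac{\sqrt N}{\lambda^{k-2}}\lesssim t^3. \tag{3.2}$$

Write $A=A(X)$. We have $\operatorname{vol}(A+\lambda K)\le(1+\lambda)^{r}\operatorname{vol}A$. Indeed, on each coset we can partition $A+\lambda K$ by the Voronoi cells of the centers $P\mathbf 1_S$. Contracting each piece towards its center by the factor $1+\lambda$ maps it into the part of $A$ in the same cell.

Proposition 3.6 with $\Delta=\Delta(X)$ gives
$$\mathcal C_\varepsilon\subset\{Pw:w\in\mathbb Z^N,\ |w|\le m\}+\lambda K. \tag{3.3}$$
Up to translation, the right-hand side is the sum of $\lambda K$ and $2m_v$ copies of $\{0,Pe_v\}$ for each $v$. Since $r\lambda\le1$, Theorem 3.5 yields
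$$\log\operatorname{vol}\mathcal C_\varepsilon\le\log\operatorname{vol}A(X)+2\kappa\|\Delta(X)\|_1+1. \tag{3.4}$$

The function $\beta_X(y)=\operatorname{vol}((A+y)\setminus A)/\operatorname{vol}A$ is even and subadditive, and $\beta_X(Pe_v)=e^{\Delta_v(X)}-1\le2\Delta_v(X)$. Thus (3.3) also gives
$$\beta_X(y)\le2\kappa\|\Delta(X)\|_1+2r\lambda\qquad\text{for all }y\in\mathcal C_\varepsilon. \tag{3.5}$$

**Step 2: Random growth.** Using a vertex for a second time gains no more than using it for the first time:
$$\Delta_v(X)\le\Delta_v(X\setminus\{v\}). \tag{3.6}$$
To check this for $v\in X$, put $A'=A(X\setminus\{v\})$ and $x=Pe_v$, so that $A=A'\cup(A'+x)$. Then $(A+x)\setminus A\subset x+((A'+x)\setminus A')$, while $\operatorname{vol}A\ge\operatorname{vol}A'$.

Let $X_p$ contain each vertex independently with probability $p$, and put $\Phi(p)=\mathbb E\log\operatorname{vol}A(X_p)$. Differentiating this polynomial in $p$ (the Margulis–Russo formula) and using (3.6), we get
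$$\Phi'(p)=\sum_v\mathbb E\,\Delta_v(X_p\setminus\{v\})\ge\mathbb E\|\Delta(X_p)\|_1. \tag{3.7}$$

By (3.4), the function $\gamma(p)=\log\operatorname{vol}\mathcal C_\varepsilon-1-\Phi(p)$ satisfies $\gamma\le-2\kappa\gamma'$. Hence $\gamma(p)\le\gamma(0)e^{-p/(2\kappa)}$. Since $\gamma(0)\lesssim t^3$ and $\kappa\lesssim t^{-1/4}$, we obtain $\gamma(\eta/64)\le1$. Together with (3.2), this shows
$$\Phi(\eta/32)-\Phi(\eta/64)\le2+r\log(7/\varepsilon).$$

By the mean value theorem and (3.7), some $p\in[\eta/64,\eta/32]$ satisfies
$$\kappa\,\mathbb E\|\Delta(X_p)\|_1\lesssim\kappa r\log t\lesssim t^{-1/20}\log t .$$
Fix this $p$. By (3.5) and Markov's inequality, with probability at least $9/10$,
$$\beta_{X_p}\le1/10\quad\text{on all of }\mathcal C_\varepsilon. \tag{3.8}$$

**Step 3: Closing the gaps.** Assign each vertex independently to $X'$ with probability $p$, to $X''$ with probability $p$, and otherwise to neither. Put $X=X'\cup X''$ and apply Lemma 3.4 to $P$ and $X$. We can fix an outcome in which both $X'$ and $X''$ satisfy (3.8) and
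$$P\mathbb B_\infty^X\subset P\big(\tfrac\eta4\mathbb B_\infty^{X^c}+2T\mathbb B_1\big), \tag{3.9}$$
where $T=10r\log(3N)$. Note that $2T+r\le\Lambda$.

Averaging (3.8) over $\mathcal C_\varepsilon$ gives $u'\in A(X')$ such that $u'+y\in A(X')$ for all $y\in\mathcal C_\varepsilon$ outside a set of relative measure at most $1/10$. Choose $u''\in A(X'')$ in the same way.

Put $\varepsilon'=\lambda^{1/4}$. Since $r\varepsilon'/\varepsilon$ is small and $\varepsilon N$ is large, $\operatorname{vol}\mathcal C_{\varepsilon-\varepsilon'}\ge\frac12\operatorname{vol}\mathcal C_\varepsilon$. For $y_0\in\mathcal C_{\varepsilon'}$ and $y\in\mathcal C_{\varepsilon-\varepsilon'}$, both $y$ and $y_0-y$ lie in $\mathcal C_\varepsilon$. So for each such $y_0$, some $y$ satisfies $u'+y\in A(X')$ and $u''+y_0-y\in A(X'')$. We conclude that
$$u'+u''+\mathcal C_{\varepsilon'}\subset A(X')+A(X'')=2K+\{P\mathbf 1_S:S\subset X\}. \tag{3.10}$$

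**Step 4: Quantizing $f$.** Choose $|a|\le1/N$ so that $b=(f+(1+a)\mathbf 1)/2$ has integer sum. Its entries lie in $[\eta/4,1-\eta/4]$. Write $u'+u''=P\mathbf 1_{S_0}+\xi$ with $S_0\subset X$ and $\xi\in2K$.

Applying (3.9) to $(b-\mathbf 1_{S_0})_X$ gives $P(b-\mathbf 1_{S_0})=P(b'+h)$, where $b'\in[0,1]^N$ vanishes on $X$ and $\|h\|_1\le2T$. By Lemma 3.3, $Pb'=P(\mathbf 1_{S_1}+\rho)$ with $S_1\subset X^c$ and $\|\rho\|_1\le r$. The vector
$$y_0=P(b-\mathbf 1_{S_0}-\mathbf 1_{S_1})=P(h+\rho)$$
has integer sum, and $\|y_0\|_\infty\le4\lambda^{1/2}\Lambda\le\varepsilon'/2$ by Lemma 2.1. Hence $y_0=Py_0\in\mathcal C_{\varepsilon'}$.

By (3.10), $P\mathbf 1_{S_0}+\xi+y_0=P\mathbf 1_{S_2}+\xi'$ for some $S_2\subset X$ and $\xi'\in2K$. The sets $S_1$ and $S_2$ are disjoint, so $q=2\cdot\mathbf 1_{S_1\cup S_2}-\mathbf 1$ satisfies
$$\|P(f+a\mathbf 1-q)\|_2=2\|\xi'-\xi\|_2\le8\lambda^{k-2}.$$
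Since $k=\lfloor c_0\ell\rfloor$, the theorem follows. ∎

### 3.2 Noise shaping with cheap integer vectors

For an integer vector $w$, the vector $L^jw$ is again integer, and its low-pass part is damped by $\lambda^j$. Its entries, however, can be amplified by $(2d)^j$. To offset this, we split the correction of each order into a sparse integer part and a smooth real part. The next two lemmas provide these parts.

**Lemma 3.7.** *Let $\omega\in[0,\infty)^N$ and $n\in[N]$. There is a finite list of vertices $v_1,v_2,\dots$ with $\sum_i\omega_{v_i}\le\frac dn\|\omega\|_1$ and the following property. If $h$ has integer sum and $34dn^2\lambda^{1/4}\|h\|_1\le1$, then*
$$Ph=P\Big(\sum_is_ie_{v_i}+L\phi\Big)$$
*for some $s_i\in\{0,\pm1,\pm2\}$ and $\|\phi\|_\infty\le4rn$.*

**Lemma 3.8.** *For $1\le j\le k$ there is a doubly stochastic matrix $H_j$ such that:*

1. *$(H_j)_{uv}=0$ if $\operatorname{dist}(u,v)>t-j$;*
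2. *$\|L^jH_j\phi\|_\infty\le(4dj/t)^j\|\phi\|_\infty$ for all $\phi$;*
3. *for every $\phi$ there is $\phi'$ with $PH_j\phi'=P\phi$ and $\|\phi'\|_\infty\le2r\|\phi\|_\infty$.*

*Proof of Proposition 3.6.* We may assume $\|\Delta\|_1=1$. Let $U=\{v:\Delta_v>\Lambda^{-4}\}$ be the set of expensive vertices, and let $U_j$ be the set of vertices within distance $j$ of $U$. Then $|U|\le\Lambda^4$ and $|U_t|\le\Lambda^5$.

**Step 1: Compressing the cheap vertices.** We use the standard device of a maximal dissociated set. Let $D\subset U^c$ be maximal such that the points $P\mathbf 1_S$, $S\subset D$, are pairwise more than $\lambda^{3k}$ apart. These points lie in an $r$-dimensional ball of radius $\sqrt N$. Hence $2^{|D|}\le(3\sqrt N\lambda^{-3k})^r$ and $|D|\lesssim r\ell^2$. With $T=10(|D|+1)\log(3N)\lesssim r\ell^4$, we have $|D|+T\le\Lambda/2$.

For $v\notin U\cup D$, maximality gives two distinct subsets of $D\cup\{v\}$ whose images are within distance $\lambda^{3k}$. By the choice of $D$, exactly one of them contains $v$. So there is a $\{0,\pm1\}$-vector $\pi_v$ supported on $D$ with $\|P(e_v-\pi_v)\|_2\le\lambda^{3k}$. The integer $\langle\mathbf 1,e_v-\pi_v\rangle$ has modulus at most $\sqrt N\lambda^{3k}<1$ and therefore vanishes.

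Put $\pi_v=e_v$ for $v\in D$ and $\pi_v=0$ for $v\in U$. The integer matrix $\Pi$ with columns $\pi_v$ has rank at most $|D|$ and satisfies $\|\Pi y\|_\infty\le\|y\|_1$. If $y$ vanishes on $U$, then
$$\langle\mathbf 1,y-\Pi y\rangle=0,\qquad\|P(y-\Pi y)\|_2\le\lambda^{3k}\|y\|_1. \tag{3.11}$$

**Step 2: Choosing $m$.** For $0\le j<k$, apply Lemma 3.7 with
$$n=n_j=\lceil t^{1/4}\rceil(4d)^j\le2\Lambda^{5/4},\qquad\omega_v=\langle\Delta,|L^je_v|\rangle .$$
Here $\|\omega\|_1\le(2d)^j$. Call the resulting vertices $v_{j,i}$.

By Lemma 3.4 with $p=6\varepsilon$ and Markov's inequality, there is a set $Y$ with $\langle\mathbf 1_Y,\Delta\rangle\le12\varepsilon$ and
$$\Pi(3\varepsilon\mathbb B_\infty)\subset\Pi(\mathbb B_\infty^Y+T\mathbb B_1). \tag{3.12}$$
The columns of $\Pi$ indexed by $U$ vanish, so we may assume $Y\cap U=\emptyset$. Define
$$m=2\sum_{j<k}\sum_i|L^je_{v_{j,i}}|+\mathbf 1_Y+\lfloor2\Lambda^2\rfloor\mathbf 1_D .$$
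Then
$$\langle m,\Delta\rangle\le\sum_{j<k}\frac{2d(2d)^j}{n_j}+12\varepsilon+\Lambda^{-1}\le\kappa .$$

**Step 3: Raising the order.** Fix $g$ as in the proposition. We construct vectors $\psi_j,\rho_j,h_j$ for $0\le j\le k$ and integer vectors $w_j$ for $0\le j<k$. They will satisfy
$$Pg=P\Big(\sum_{i<j}L^iw_i+\sum_{i\le j}L^i(\psi_i-\rho_i)+L^jh_j\Big) \tag{3.13}$$
and the following conditions:

- (a) $\psi_j$ and $\rho_j$ vanish on $U_j$, $\|\rho_j\|_1\le|D|$, and $\Pi L^j(\psi_j-\rho_j)\in\mathbb Z^N$;
- (b) $h_j$ has integer sum and $\|h_j\|_1\le\Lambda^7$.

Whenever $\psi_j$ vanishes on $U_j$, Lemma 3.3 applied to the integer matrix $\Pi L^j$ supplies a vector $\rho_j$ satisfying (a).

Start with $\psi_0=g_{U^c}$ and $h_0=g_U+\rho_0$. By (a) and (3.11), $\psi_0-\rho_0$ has integer sum. Hence so does $h_0$, and (b) holds.

Suppose that $h_j$ has been constructed and $j<k$. Lemma 3.7 applies to it, because
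$$34dn_j^2\lambda^{1/4}\Lambda^7\le136d\,\Lambda^{-1/2}\le1 .$$
Together with Lemma 3.8, it gives
$$Ph_j=P(w_j+LH_{j+1}\phi'),\qquad\|\phi'\|_\infty\le8r^2n_j\le\Lambda^2/2,$$
where $w_j=\sum_is_ie_{v_{j,i}}$ with integers $|s_i|\le2$.

Put $\psi_{j+1}=H_{j+1}\phi'_{U_t^c}$. This vector vanishes on $U_{j+1}$ by Lemma 3.8(1). Choose $\rho_{j+1}$ as above, and let
$$h_{j+1}=H_{j+1}\phi'_{U_t}+\rho_{j+1}+\tau\mathbf 1,$$
where $|\tau|\le1/N$ makes the sum an integer. Then $\|h_{j+1}\|_1\le\Lambda^7/2+|D|+1\le\Lambda^7$. Since $PL=LP$ and $L\mathbf 1=0$, identity (3.13) passes from $j$ to $j+1$.

**Step 4: Rounding the smooth part.** By (a), the vectors $\bar g=\sum_{j\le k}L^j\psi_j$ and $\bar\rho=\sum_{j\le k}L^j\rho_j$ vanish on $U$, and $\Pi(\bar g-\bar\rho)\in\mathbb Z^N$. Moreover, $\|\bar\rho\|_1\le2(2d)^k|D|\le\Lambda^2$. Lemma 3.8(2) and (3.1) give
$$\|\bar g\|_\infty\le2\varepsilon+16r^2t^{1/4}\sum_{j=1}^k\Big(\frac{16d^2j}t\Big)^j\le2\varepsilon+256d^2r^2t^{-3/4}\sum_{j\ge1}j2^{1-j}\le3\varepsilon,$$
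where the last step uses $r^2t^{-3/4}\le t^{-1/10}\varepsilon$.

By (3.12) and Lemma 3.3, $\Pi\bar g=\Pi(y+\rho')$, where $y$ is a $\{0,\pm1\}$-vector supported on $Y$ and $\|\rho'\|_1\le T+|D|$. Consider
$$z=\Pi(\bar g-\bar\rho-y)=\Pi(\rho'-\bar\rho).$$
The first expression shows that $z$ is an integer vector supported on $D$. The second shows that $\|z\|_\infty\le2\Lambda^2$.

Thus $w=\sum_{j<k}L^jw_j+y+z$ is an integer vector with $|w|\le m$. By (3.13) with $j=k$,
$$P(g-w)=P(I-\Pi)(\bar g-\bar\rho-y)+PL^kh_k .$$
By (3.11) and $L\mathbf 1=0$, both terms are orthogonal to $\mathbf 1$. Their norms add up to at most $\lambda^{3k}(2N+\Lambda^2)+\lambda^k\Lambda^7\le\lambda^{k-1}$. ∎

### 3.3 Higher bit-levels

A large alphabet can absorb the amplification $(2d)^j$ directly. This leads to an explicit scheme, the graph analogue of classical multi-bit $\Sigma\Delta$ modulation: integrate, round, and differentiate.

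**Theorem 3.9.** *Let $\mathcal G$ be $d$-admissible, let $\|f\|_\infty\le1-\eta$, and let $j\ge1$ be an integer with $\delta(2d)^j\le\eta$. There are $q\in\mathcal A_B^N$ and $|a|\le1/N$ such that, for all $r$ simultaneously,*
$$\|P_r(f+a\mathbf 1-q)\|_2\le\tfrac\delta2\lambda_r^j\sqrt N .$$

*Proof.* Choose $|a|\le\delta/(2N)$ so that $b=(f+(1+a)\mathbf 1)/\delta$ has integer sum $s$. Solve $L^j\psi=b-se_1$, and round $\psi$ entrywise to the nearest integer vector $z$. Put $q=\delta(se_1+L^jz)-\mathbf 1$. Then
$$f+a\mathbf 1-q=\delta L^j(\psi-z),$$
which gives the error bound. It also gives $\|q\|_\infty\le1-\eta+\delta/2+\eta/2\le1$, so $q\in\mathcal A_B^N$. ∎

**Corollary 3.10.** *Under the hypotheses of Theorem 3.1, with possibly smaller $c$ and $\lambda_0$, every $B\ge1$ satisfies*
$$\operatorname{Err}_{B,r}(\mathcal G)\le\lambda_r^{\,c(B+\log(1/\lambda_r))}.$$

*Proof.* If $B\le\log(1/\lambda_r)$, use Theorem 3.1 and $\{\pm1\}\subset\mathcal A_B$. Otherwise use Theorem 3.9 with $j=\lfloor\log(\eta/\delta)/\log(2d)\rfloor\gtrsim B$. ∎

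### 3.4 Lower bounds

Counting all quantized vectors would leave room for an error that is exponentially small in $N/r$. On a binary tree, however, a low eigenvector takes so few values that the count collapses.

**Theorem 3.11.** *Let $\mathcal G$ be the complete binary tree of depth $n\ge5$, with $N=2^{n+1}-1$ vertices, and let $2\le r\le\sqrt N$. Then $\lambda_r\le4r/N$, and there is an absolute constant $C$ such that, for all $B\ge1$,*
$$\operatorname{Err}_{B,r}(\mathcal G)\ge(2^BN)^{-17n}\ge\lambda_r^{\,C(B+\log(1/\lambda_r))}.$$

*Proof.* For $1\le i\le n$, the $2^i$ subtrees rooted at depth $i$ are pairwise non-adjacent. Each has at least $2^{n-i}$ vertices and one boundary edge. Testing on the span of their indicators gives $\lambda_{2^i}\le2^{i-n}$. In particular, $\lambda_2\le2^{1-n}$ and $\lambda_r\le4r/N$.

Let $v$ have depth $4$, and let $\theta$ be supported on its strict descendants. Apply Cauchy–Schwarz along each downward path from $v$, giving the $i$-th edge weight $2^{i/2}$. We have $\sum_{i\ge1}2^{-i/2}\le3$, and the $i$-th edge lies above at most $2^{n-3-i}$ vertices. Hence
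$$\|\theta\|_2^2\le3\cdot2^{n-3}\langle\theta,L\theta\rangle .$$
Since $3\cdot2^{n-3}\lambda_2<1$, no nonzero such $\theta$ satisfies $L\theta=\lambda_2\theta$.

Apply this to $\theta=x_2-x_2\circ\sigma$, where $\sigma$ is any automorphism that moves only strict descendants of $v$. It follows that $x_2$ is constant on each level of the subtree at $v$. The vertices therefore split into at most $15+16(n-3)\le16n$ classes on which $x_2$ is constant.

The sum of $q\in\mathcal A_B^N$ over one class takes at most $2^BN$ values. So $\langle x_2,q\rangle$ takes at most $Q=(2^BN)^{16n}$ values, and some $s\in[-\frac12,\frac12]$ has distance at least $1/(2Q)$ from all of them. For $f=sx_2$ and all $a,q$,
$$\|P(f+a\mathbf 1-q)\|_2\ge|s-\langle x_2,q\rangle|\ge\frac1{2Q}.$$
This proves the first inequality. The second follows from $\lambda_r\le4/\sqrt N$. ∎

The integrality of the weights cannot be dropped either.

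**Proposition 3.12.** *For all large $N$ there is a path $\mathcal G$ on $N$ vertices with real weights $1+O(1/N)$ such that $\operatorname{Err}_{B,r}(\mathcal G)\ge2^{-B}N^{-4}$ for all $B\ge1$ and $r\ge2$.*

*Proof.* The unweighted path has second eigenvector $\xi_i=-\cos(\pi(i-\frac12)/N)$, with eigenvalue $\mu=2-2\cos(\pi/N)$. For $i<N$,
$$\xi_{i+1}-\xi_i=-\mu\sum_{l\le i}\xi_l\gtrsim N^{-2}.$$
Round $N^3\xi$ towards zero to obtain $z\in\mathbb Z^N$. By antisymmetry, $z\perp\mathbf 1$. Define
$$W_{i,i+1}=\frac{-\mu\sum_{l\le i}z_l}{z_{i+1}-z_i}.$$
Numerator and denominator both equal $N^3(\xi_{i+1}-\xi_i)+O(1)$, so $W_{i,i+1}=1+O(1/N)$.

The weighted Laplacian satisfies $Lz=\mu z$. Every eigenvalue has changed by a factor $1+O(1/N)$, and the third was originally about $4\mu$. Hence $z$ spans the second eigenspace. Now $\langle z,q\rangle\in\delta\mathbb Z$ for all $q\in\mathcal A_B^N$. So $f=\delta z/(2\|z\|_2^2)$ satisfies
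$$\|P(f+a\mathbf 1-q)\|_2\ge\frac\delta{2\|z\|_2}\ge2^{-B}N^{-7/2}. \qquad ∎$$

### 3.5 Comparison with existing noise-shaping guarantees

Planar graphs of bounded degree satisfy $\lambda_r\lesssim r/N$ (Kelner et al., 2011). For fixed $r\ge2$, $d\ge3$ and large $N$, Corollary 3.10 and Theorem 3.11 therefore give
$$\max_{\mathcal G}\operatorname{Err}_{B,r}(\mathcal G)=N^{-\Theta(B+\log N)},$$
where the maximum is over all $d$-admissible planar graphs on $N$ vertices. The SSNS guarantee is of order $2^{-B}N^{-1/2}$. The guarantee of Krahmer et al. (2023), for bounded incoherence and about $\log\log N$ bits, is of order $(N\log N)^{-1/2}$.

Proposition 3.12 explains this gap. No guarantee that holds for arbitrary real weights can be superpolynomial in $N$ or improve the exponential rate $2^{-B}$ in the bit-level.

On the real line, the quasi-polynomial accuracy of Daubechies and DeVore (2003) was superseded by the exponential accuracy of Güntürk (2003). On the class of bounded-degree graphs, Theorem 3.11 rules out a similar improvement.

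## 4 Discussion

We have shown that, at fixed bandwidth and with a fixed margin and a small offset, the optimal worst-case error on connected unweighted graphs of bounded degree is $\lambda_r^{\Theta(B+\log(1/\lambda_r))}$ as $\lambda_r\to0$. Up to the constant in the exponent, one bit per vertex is thus as good as $\log(1/\lambda_r)$ bits.

**Limitations.** Theorem 3.1 is asymptotic, its threshold $\lambda_0$ is very small, and its proof does not provide an efficient algorithm. It improves on the SSNS bound only when $\log^2(1/\lambda_r)$ is large compared with $\log N$, so it says nothing new about expanders. We do not know whether the restriction $r\le t^{1/5}$ can be removed. Finally, our upper bounds concern the combinatorial Laplacian. On irregular graphs the normalized Laplacian need not be a multiple of an integer matrix, and our proof does not cover it.

## A Supplementary material

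### A.1 Proof of Lemma 2.1

The vector $x_2$ has an entry of modulus at least $N^{-1/2}$ and another entry of opposite sign. So (2.1) gives $1/N\le N\lambda$.

Let $\theta\in\mathcal X$ be a unit vector, let $v$ be a vertex, and put $n=\lceil\lambda^{-1/2}\rceil\le N$. Among the $n$ vertices closest to $v$, some $u$ has $|\theta_u|\le n^{-1/2}\le\lambda^{1/4}$. By (2.1),
$$|\theta_v-\theta_u|\le\sqrt{(n-1)\lambda}\le\lambda^{1/4}.$$
Hence $\|Pe_v\|_2\le2\lambda^{1/4}$ for all $v$, and every entry $\langle Pe_u,Pe_v\rangle$ of $P$ has modulus at most $4\lambda^{1/2}$. Both claims follow. ∎

### A.2 Proof of Lemma 3.4

Let $\theta$ lie in the row space of $M$, with $\|\theta\|_\infty\le1$. On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. Therefore
$$\mathbb E\,e^{\|\theta_Y\|_1}\le e^{2p\|\theta\|_1},\qquad\mathbb E\,e^{-\|\theta_Y\|_1}\le e^{-p\|\theta\|_1/2}.$$
By Markov's inequality, outside an event of probability at most $2e^{2-T}$,
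$$\tfrac p2\|\theta\|_1-(T-2)\le\|\theta_Y\|_1\le2p\|\theta\|_1+(T-2).$$

The set of these $\theta$ has a $1/N$-net in $\ell_\infty$ of size at most $(3N)^n$. With probability at least $9/10$, the inequalities hold on the whole net. Passing to a net point changes $\|\theta\|_1$ and $\|\theta_Y\|_1$ by at most one. By homogeneity and $p\le1/4$, every $\theta$ in the row space then satisfies
$$\tfrac p2\|\theta\|_1\le\|\theta_Y\|_1+T\|\theta\|_\infty,\qquad\|\theta_Y\|_1\le4p\|\theta_{Y^c}\|_1+2T\|\theta\|_\infty .$$
For $\theta=M^T\xi$, these inequalities compare the support functions, in direction $\xi$, of the convex sets in the lemma. This proves both inclusions. ∎

### A.3 Proof of Lemma 3.7

Walk once around a spanning tree, omitting the final return to the root. The walk has $2N-2$ positions. It visits each vertex between $1$ and $d$ times and uses each edge at most twice.

Split the positions into $b$ consecutive blocks of length $n$, except that the last has length in $[n,2n)$. Let $v_i$ minimize $\omega$ on block $i$. Then
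$$\sum_i\omega_{v_i}\le\frac dn\|\omega\|_1,\qquad\operatorname{dist}(v_i,v_{i+1})\le3n .$$
If $\phi$ vanishes on $\mathcal N=\{v_1,\dots,v_b\}$, then Cauchy–Schwarz within each block gives
$$\|\phi\|_2^2\le8n^2\langle\phi,L\phi\rangle .$$

Consequently, there is $\phi_0$ vanishing on $\mathcal N$ with $L\phi_0=Ph$ outside $\mathcal N$, and $\|\phi_0\|_2\le8n^2\|Ph\|_2$. The vector $h'=Ph-L\phi_0$ is supported on $\mathcal N$ and has the same sum as $h$. By Lemma 2.1 and the assumption on $h$,
$$\|\phi_0\|_2\le1,\qquad\|h'\|_2\le(1+16dn^2)\|Ph\|_2\le1 .$$

Write $h'=\sum_ic_ie_{v_i}$ with $|c_i|\le1$, and put $J_i=c_1+\dots+c_i$. Then $J_b\in\mathbb Z$ and
$$h'=J_be_{v_b}+\sum_{i<b}J_i(e_{v_i}-e_{v_{i+1}}).$$
Apply Lemma 3.3 to $(J_i)_{i<b}$ and the matrix with columns $P(e_{v_i}-e_{v_{i+1}})$. This gives integers $z_i$ with $|z_i-J_i|<1$ and a vector $\rho$ with $\|\rho\|_1\le r$. Put $z_0=0$, $z_b=J_b$ and $s_i=z_i-z_{i-1}$. Then $|s_i|<3$ and
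$$Ph'=P\sum_is_ie_{v_i}+P\sum_{i<b}\rho_i(e_{v_i}-e_{v_{i+1}}).$$

Finally, solve $L\chi_i=e_{v_i}-e_{v_{i+1}}$ with $\chi_i(v_{i+1})=0$. The maximum principle gives $0\le\chi_i\le\chi_i(v_i)$. Since $\langle\chi_i,L\chi_i\rangle=\chi_i(v_i)$, inequality (2.1) gives $\chi_i(v_i)\le3n$. Thus $\phi=\phi_0+\sum_i\rho_i\chi_i$ yields the required identity, and $\|\phi\|_\infty\le1+3rn\le4rn$. ∎

### A.4 Proof of Lemma 3.8

The matrix $R=I-L/d$ is doubly stochastic. Put $s=\lfloor t/j\rfloor\ge t/(2j)$ and
$$H_j=\Big(\frac1s\sum_{i=0}^{s-1}R^i\Big)^j .$$
This matrix is doubly stochastic and is a polynomial in $L$ of degree $j(s-1)\le t-j$, which gives (1). The identity $L^jH_j=(d/s)^j(I-R^s)^j$ gives (2).

On $\mathcal X$, the eigenvalues of $H_j$ are at least $(1-\lambda)^t$. Its determinant on $\mathcal X$ is therefore at least $1-rt\lambda\ge1/2$.

Choose $g_1,\dots,g_r\in\mathbb B_\infty$ maximizing $|\det(Pg_1,\dots,Pg_r)|$, with the determinant taken in $\mathcal X$. The vectors $PH_jg_i$ also lie in $P\mathbb B_\infty$, and the modulus of their determinant is at least half of the maximum. By Cramer's rule, every $\phi\in\mathbb B_\infty$ satisfies $P\phi=\sum_ic_iPH_jg_i$ with $|c_i|\le2$. Taking $\phi'=\sum_ic_ig_i$ and rescaling proves (3). ∎
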